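# EXACT STEP CONDITIONS FOR A NONMONOTONE PROJECTED GRADIENT METHOD IN POLYNOMIAL MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the multiobjective projected gradient method with normalized, square summable but nonsummable steps $\beta_k$ has only Pareto stationary accumulation points when the objectives are polynomials. The iterates are not assumed to be bounded. Without line search, this holds for all polynomial problems if and only if $\beta_k(\beta_0+\dots+\beta_k)^N\to0$ for every $N$. With the Zhang–Hager line search, prescribed weights and nonincreasing steps, it holds if and only if $Q_k\beta_k^r\to0$ for every $r>1$, where $Q_k$ is the memory length. The same conditions suffice for all $C^1$ semialgebraic objectives. Thus the steps $1/(k+1)$ are safe. For the steps $(k+1)^{-p}$, $1/2<p<1$, with no line search or with full memory, there are polynomial problems with unbounded runs that have accumulation points, none of them stationary. For these steps and no line search, two semialgebraic objectives also give bounded counterexamples from an open set of initial points.

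**Keywords.** Multiobjective optimization; Projected gradient method; Nonmonotone line search; Polynomial optimization; Pareto stationarity.

## 1. INTRODUCTION

Descent methods for multiobjective optimization move along a direction that improves all objectives to first order. The basic examples are the steepest descent method [1] and the projected gradient method [2]. The step may come from an Armijo search, from a sequence fixed in advance [2, 3], or from the nonmonotone search of Zhang and Hager [4], which was extended to several objectives in [5, 6]. For a nonconvex problem, the least one expects is that every accumulation point is Pareto stationary.

Zhao, Jolaoso, Shehu and Yao [7] studied a method that combines normalized square summable steps with the Zhang–Hager search, allowing all weights in $[0,1]$. Their Theorems 4.1 and 4.2 assert that all accumulation points are stationary, with or without the line search. These statements are unusual in requiring neither a Lipschitz gradient nor bounded iterates.

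In scalar optimization, stationarity under diminishing steps is known for globally Lipschitz gradients [8], and for semialgebraic functions when the iterates are bounded [9]. Locally Lipschitz gradients are studied in [10]. Recent work on line searches covers Kurdyka–Łojasiewicz functions [11] and multiobjective problems with Hölder gradients [12, 13]. In the other direction, Daniilidis and Drusvyatskiy [14] and Ríos-Zertuche [15] constructed subgradient sequences with nonstationary accumulation points. Their functions are neither smooth nor semialgebraic. Polynomial counterexamples are known for the BFGS method [16], but we know of none for gradient methods with diminishing steps.

It is therefore natural to ask whether the assertions of [7] hold for polynomials. We answer this in terms of the steps $\beta_k$, their partial sums $T_k=\beta_0+\dots+\beta_k$, and the memory lengths $Q_k$ of the line search. Consider the conditions
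$$\beta_kT_k^N\to0\quad\text{for every }N>0,\tag{S}$$
$$Q_k\beta_k^r\to0\quad\text{for every }r>1.\tag{M}$$
Without line search, (S) is necessary and sufficient for stationarity on all polynomial problems. With the line search, prescribed weights and nonincreasing steps, (M) is necessary and sufficient. Sufficiency extends to all $C^1$ semialgebraic objectives.

In particular, [7, Theorems 4.1 and 4.2] need an additional hypothesis even for polynomials. The steps $1/(k+1)$ used in the experiments of [7] satisfy both conditions.

In our polynomial examples, the iterates follow ridges that approach each other at infinity. A single step can then lead from the low end of one ridge to the high end of another. We select such a run by the path-crossing argument used for topological horseshoes [17]. The construction also applies to ordinary gradient descent.

Section 2 fixes the notation, and Section 3 describes the algorithms. Section 4 proves sufficiency, and Section 5 gives the counterexamples. Section 6 lists the questions that remain.

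## 2. PRELIMINARIES

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F=(f_1,\dots,f_m)^\top:\mathbb R^n\to\mathbb R^m$ be of class $C^1$, with Jacobian $J_F$. We consider the problem
$$\min_{x\in C}F(x).$$
The symbols $\preceq$ and $\prec$ denote componentwise inequalities. A point $\bar x\in C$ is *Pareto stationary* if no $x\in C$ satisfies $J_F(\bar x)(x-\bar x)\prec0$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

A map is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. We use two facts about continuous semialgebraic functions on a Euclidean space [18, Proposition 2.6.2 and Theorem 2.6.6]. Each such function has at most polynomial growth. If $g_1$ vanishes wherever $g_2$ does, then $g_1^N=g_2g_3$ for some positive integer $N$ and some continuous semialgebraic $g_3$.

Applying these facts to $g_1=\|J_F(x)-J_F(x')\|$ and $g_2=\|x-x'\|$ gives the following estimate.

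**Proposition 2.1.** *If $F$ is $C^1$ and semialgebraic, there are $L>0$, $M\ge0$ and $\alpha\in(0,1]$ such that*
$$\|J_F(x)-J_F(x')\|\le L(1+\|x\|+\|x'\|)^M\|x-x'\|^\alpha\quad\text{for all }x,x'.\tag{2.1}$$

For polynomials of degree at most $d$, where $d\ge2$, one can take $\alpha=1$ and $M=d-2$.

## 3. THE ALGORITHMS

Throughout the paper, the steps satisfy
$$\beta_k>0,\qquad\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty.\tag{3.1}$$
The following methods are Algorithms 3.1 and 4.1 of [7].

**Algorithm 3.1.**

**Step 1.** Take $\sigma\in(0,1)$, weights $\theta_k\in[0,1]$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2.** Stop if some $\nabla f_i(x_k)$ vanishes. Otherwise put $\eta_k=\max_i\|\nabla f_i(x_k)\|$, and let $v_k$ minimize
$$\varphi_k(v)=\frac{\beta_k}{\eta_k}\max_i\langle\nabla f_i(x_k),v\rangle+\frac{\|v\|^2}2$$
over $C-x_k$. Stop if $v_k=0$.

**Step 3.** Put $x_{k+1}=x_k+\gamma_kv_k$, where $\gamma_k$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
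$$F(x_k+\gamma v_k)\preceq C_k+\sigma\gamma J_F(x_k)v_k.\tag{3.2}$$

**Step 4.** Put $Q_{k+1}=\theta_kQ_k+1$ and $C_{k+1}=(\theta_kQ_kC_k+F(x_{k+1}))/Q_{k+1}$. Increase $k$ by one and return to Step 2.

**Algorithm 3.2.** Proceed as above, but always take $\gamma_k=1$.

We consider only infinite runs. Note that $Q_{k+1}\le Q_k+1$, so $Q_k\le k+1$, with equality for full memory $\theta_k\equiv1$. The next lemma is standard; compare [4, 7].

**Lemma 3.1.** *For both algorithms, $J_F(x_k)v_k\prec0$ and $\|v_k\|\le\beta_k$. For Algorithm 3.1,*
$$F(x_k)\preceq C_k,\qquad C_k-C_{k+1}=\frac{C_k-F(x_{k+1})}{Q_{k+1}}\succeq0.\tag{3.3}$$

*Proof.* The function $t\mapsto\varphi_k(tv_k)$ attains its minimum over $[0,1]$ at $t=1$. Hence
$$\|v_k\|^2\le-\frac{\beta_k}{\eta_k}\max_i\langle\nabla f_i(x_k),v_k\rangle\le\beta_k\|v_k\|.$$
If $F(x_k)\preceq C_k$, then (3.2) holds for small $\gamma$ and gives $F(x_{k+1})\preceq C_k$. Step 4 now yields (3.3) by induction. □

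**Proposition 3.1.** *Let $\{x_k\}$ be generated by either algorithm, and let $\bar x\in C$ be nonstationary. There are $\rho,\mu,\delta>0$ with the following properties.*

(i) *If $k$ is large and $\|x_k-\bar x\|\le\rho$, then $\gamma_k=1$ and $f_1(x_{k+1})\le f_1(x_k)-\mu\beta_k$.*

(ii) *If $\bar x$ is an accumulation point, then infinitely many $k$ satisfy*
$$\|x_k-\bar x\|\le2\rho,\qquad f_1(x_k)\le f_1(\bar x)-2\delta.\tag{3.4}$$

*Proof.* (i) Choose $\hat x\in C$ and $a,\rho>0$ such that $\langle\nabla f_i(x),\hat x-x\rangle\le-a$ for all $i$ whenever $\|x-\bar x\|\le\rho$. For $x_k$ in this ball, $\eta_k\asymp1$.

Compare $v_k$ with $\lambda\beta_k(\hat x-x_k)$ for a small fixed $\lambda>0$. This gives $\varphi_k(v_k)\le-a'\beta_k^2$ with $a'>0$. Hence $\max_i\langle\nabla f_i(x_k),v_k\rangle\le-2\mu\beta_k$ for some $\mu>0$. Uniformly on the ball,
$$f_i(x_k+v_k)=f_i(x_k)+\langle\nabla f_i(x_k),v_k\rangle+o(\beta_k).$$
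For large $k$, the full step therefore gives the stated decrease. In Algorithm 3.1 it also passes (3.2), since $F(x_k)\preceq C_k$.

(ii) Start from a late iterate within $\rho/2$ of $\bar x$, at which $f_1\le f_1(\bar x)+\mu\rho/4$. By (i) and (3.1), the sequence must leave the ball. The steps taken up to the first exit have total length at least $\rho/2$, so $f_1$ drops by at least $\mu\rho/2$. The first iterate outside the ball satisfies (3.4) with $\delta=\mu\rho/8$. □

## 4. CONVERGENCE ANALYSIS

Under (2.1), Lemma 3.1 gives a constant $L'$ such that, for either algorithm,
$$f_1(x_{k+1})\le f_1(x_k)+L'(1+\|x_k\|)^M\beta_k^{1+\alpha}.\tag{4.1}$$

**Theorem 4.1.** *Assume (2.1) and $\sum_k\beta_k^{1+\alpha}T_k^M<\infty$. Then every accumulation point of either algorithm is Pareto stationary. In particular, this holds if $F$ is $C^1$ and semialgebraic and* (S) *is satisfied.*

*Proof.* Since $\|x_k\|\le\|x_0\|+T_k$, the errors in (4.1) are summable. Thus $f_1(x_k)$ has a limit in $[-\infty,\infty)$. If $\bar x$ is an accumulation point, this limit is $f_1(\bar x)$. Then (3.4) cannot hold infinitely often, so $\bar x$ is stationary.

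Under (S), the sequence $\beta_k^\alpha T_k^{M+2}$ is bounded. Also, $\sum_k\beta_k/T_k^2<\infty$, because $\beta_k/T_k^2\le1/T_{k-1}-1/T_k$ for $k\ge1$. The last assertion follows from Proposition 2.1. □

The line search gives a second sufficient condition. The reason is that a long stay below the reference value would lower that value too much.

**Theorem 4.2.** *Let $F$ be $C^1$ and semialgebraic, let $\{\beta_k\}$ be nonincreasing, and assume* (M). *Then every accumulation point of Algorithm 3.1 is Pareto stationary.*

*Proof.* Suppose that $\bar x$ is a nonstationary accumulation point. By (3.3), the first component $c_k$ of $C_k$ decreases to some $c^*\ge f_1(\bar x)$.

Take a large $k$ satisfying (3.4). Let $k'>k$ be the first index with $f_1(x_{k'})>f_1(\bar x)-\delta$. It exists because $\bar x$ is an accumulation point. For $k\le j<k'$, (3.3) gives $c_{j-1}-c_j\ge\delta/Q_j$.

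Fix $r>1$ with $(M+1)(r-1)\le\alpha$. By (M), for large $k$,
$$\sum_{j=k}^{k'-1}\beta_j^r\le\sum_{j=k}^{k'-1}\frac1{Q_j}\le\frac{c_{k-1}-c^*}\delta\le1.\tag{4.2}$$
Monotonicity gives $(j-k+1)\beta_j^r\le1$ for $k\le j<k'$. Hölder's inequality then yields
$$\sum_{i=k}^j\beta_i\le(j-k+1)^{1-1/r}\le\beta_j^{-(r-1)}.$$
Since $\|x_k-\bar x\|\le2\rho$, it follows that $1+\|x_j\|=O(\beta_j^{-(r-1)})$, uniformly in $k$. Summing (4.1), we obtain
$$\delta\le f_1(x_{k'})-f_1(x_k)\le L''\sum_{j=k}^{k'-1}\beta_j^{1+\alpha-M(r-1)}\le L''\sum_{j=k}^{k'-1}\beta_j^r,$$
with $L''$ independent of $k$. By (4.2), the right side tends to zero as $k\to\infty$, a contradiction. □

## 5. COUNTEREXAMPLES

We first describe the construction common to the polynomial examples. Let $\nu$ be a positive odd integer and let $\varepsilon\in(0,1)$. For $x=(u,y)\in\mathbb R^2$, put
$$s(u)=\sqrt{1+u^2},\qquad h(u)=\frac u{s(u)},\qquad\omega(u)=\frac\varepsilon{s(u)^\nu},\qquad\zeta=\frac y{\omega(u)}.$$
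Note that $h'=s^{-3}$. Given an even polynomial $A$ and an odd polynomial $B$, define
$$f(u,y)=A(\zeta)-B(\zeta)h(u).\tag{5.1}$$
This is a polynomial in $(u,y)$, because
$$\zeta^2=\varepsilon^{-2}y^2(1+u^2)^\nu,\qquad\zeta h=\varepsilon^{-1}uy(1+u^2)^{(\nu-1)/2}.$$

We call $j\in\{-1,1,2\}$ a *ridge* if
$$A'(j)=B'(j)=0,\qquad B(j)=e_j:=\operatorname{sign}j,\qquad A''(j)+|B''(j)|\le-2.$$
To a ridge we attach the closed strip
$$S_j=\{(u,y):\ y=j\omega(u)+\tau\,\omega(u)^2h'(u),\ |\tau|\le1\}.$$
Its upper and lower edges correspond to $\tau=1$ and $\tau=-1$.

**Lemma 5.1.** *There is $\Lambda\ge1$ such that the following hold for all small $\varepsilon$ and every ridge $j$.*

(i) *On $S_j$, we have $-\nabla f=h'(u)\,(e_j\kappa,\lambda\tau)$, where $\kappa=1+O(\varepsilon)\in[\frac12,2]$ and $\lambda\in[1,\Lambda]$ depend on the point. In particular, $\nabla f\ne0$ on $S_j$.*

(ii) *On $S_j$, the function $f$ is concave in $y$, and $0\le A(j)-e_jh-f\le\Lambda(\omega h')^2$.*

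(iii) *The strip $S_j$ lies in $\{|y|<3\omega(u)\}$. Its edges and the curves $y=\pm3\omega(u)$ have slopes at most $\frac14$ in absolute value.*

*Proof.* On $S_j$ we have $\zeta-j=\tau\omega h'$, so $|\zeta-j|\le\varepsilon$. For small $\varepsilon$, therefore,
$$-\Lambda\le A''(\zeta)-B''(\zeta)h\le-1,$$
with $\Lambda$ depending only on $A$ and $B$. Taylor's formula in $\zeta$ gives (ii), and also
$$\partial_yf=\omega^{-1}\big(A'(\zeta)-B'(\zeta)h\big)=-\lambda\tau h'.$$
Moreover, $\partial_uf=-B(\zeta)h'-\zeta\omega'\,\partial_yf$ and $|\omega'|\le\nu\varepsilon$, which proves (i). Part (iii) follows because $|\zeta|<3$ on $S_j$ and the derivatives of $\omega$ and $\omega^2h'$ are uniformly $O(\varepsilon)$. □

Let $j_0,j_1,\dots$ be a sequence of ridges, and let $t_k:S_{j_k}\to(0,\infty)$ be continuous. A finite or infinite sequence $x_k=(u_k,y_k)$ is *admissible* if
$$u_0=0,\qquad x_k\in S_{j_k},\qquad x_{k+1}=x_k-t_k(x_k)\nabla f(x_k).$$
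Write $\ell_k=t_k(x_k)h'(u_k)$. By Lemma 5.1(i), the step from $x_k$ is
$$x_{k+1}-x_k=\ell_k(e_{j_k}\kappa,\lambda\tau).\tag{5.2}$$

**Proposition 5.1.** *Suppose that, whenever $j_{k+1}\ne j_k$, every admissible sequence $x_0,\dots,x_k$ satisfies*
$$\ell_k\ge12\,\omega(u_k).\tag{5.3}$$
*Then an infinite admissible sequence exists.*

*Proof.* Let $I_0=S_{j_0}\cap\{u=0\}$. We construct nested compact segments $I_k$ with two properties. Every $x_0\in I_k$ starts an admissible sequence $x_0,\dots,x_k$. The continuous map $x_0\mapsto x_k$ sends the endpoints of $I_k$ to opposite edges of $S_{j_k}$.

Suppose that $I_k$ is given, and consider the endpoint sent to the upper edge. By (5.2), its next step raises $y$ by at least $\ell_k$ and changes $u$ by at most $2\ell_k$. Its height above any graph from Lemma 5.1(iii) thus increases by at least $\ell_k/2$.

Consequently, $x_{k+1}$ lies above $S_{j_k}$. If (5.3) holds, it even lies above the curve $y=3\omega(u)$. In either case it lies above $S_{j_{k+1}}$. In the same way, the other endpoint is sent below $S_{j_{k+1}}$.

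With $j=j_{k+1}$, the coordinate $\tau=(y-j\omega)/(\omega^2h')$ of $x_{k+1}$ is a continuous function on $I_k$ that takes values below $-1$ and above $1$. It therefore maps some subsegment $I_{k+1}$ onto $[-1,1]$, with endpoints going to $\pm1$. This completes the induction. Any $x_0\in\bigcap_kI_k$ gives the required sequence. □

We can now show that (S) is necessary.

**Theorem 5.1.** *Assume that* (S) *fails, and let $\nu$ be a positive odd integer with $\limsup_k\beta_kT_k^\nu=\infty$. There are a polynomial $f$ of degree $4\nu+4$ on $C=\mathbb R^2$ and an initial point such that the run of Algorithm 3.2, with $m=1$, has accumulation points and none of them is stationary.*

*Proof.* In (5.1), take
$$A(\zeta)=-(\zeta^2-1)^2,\qquad B(\zeta)=\tfrac12(3\zeta-\zeta^3).$$
Then $\pm1$ are ridges, and $f$ has degree $4\nu+4$. The algorithm corresponds to $t_k=\beta_k/\|\nabla f\|$. With $a_0=1/(10+2\Lambda)$, Lemma 5.1(i) gives, on $S_{\pm1}$,
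$$\ell_k\ge a_0\beta_k,\qquad a_0\beta_k\le e_{j_k}(u_{k+1}-u_k)\le\beta_k.\tag{5.4}$$

We let $j_k$ equal $1$ and $-1$ on alternate blocks of indices, defined inductively. Suppose that a block begins at $k_*$. Every admissible sequence has $|u_{k_*}|\le T_{k_*}$. If the block continues to a sufficiently large $k$, then (5.4) gives
$$e_{j_k}u_k\ge a_0T_k/2$$
for all admissible sequences. End the block at such a $k$ for which also $a_0\beta_k\ge12(a_0T_k/2)^{-\nu}$. This is possible by the choice of $\nu$, and it implies (5.3).

Proposition 5.1 now gives a run in $S_1\cup S_{-1}$ with $\limsup u_k=+\infty$ and $\liminf u_k=-\infty$. Its steps tend to zero and $y_k$ is bounded, so every vertical line contains an accumulation point. All accumulation points lie in $S_1\cup S_{-1}$, where $\nabla f\ne0$. □

**Remark 5.1.** For small $\varepsilon$, we have $f\ge-2$ on both strips. The nonnegative polynomial $(f+3)^2$ therefore generates the same run. Repeating the objective gives examples for every $m$.

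To pass the line search, we add a third, higher ridge on which the iterates wait. A second objective slows them down there.

**Theorem 5.2.** *Let $\{\beta_k\}$ be nonincreasing, and fix $\sigma\in(0,1)$ and the weights $\{\theta_k\}$. Assume that* (M) *fails. There are two polynomials on $C=\mathbb R^3$, both bounded below, and an initial point such that the run of Algorithm 3.1 has accumulation points and none of them is Pareto stationary.*

*Proof.* Since $\beta_k\to0$, there is $r>1$ such that $Q_K\beta_K^r\ge1$ for infinitely many $K$. Choose an even integer $q\ge4$ and an odd integer $\nu$ with
$$\frac3q<r-1,\qquad\nu>q+\frac q{r-1}.\tag{5.5}$$

*Step 1: the objectives.* Hermite interpolation gives an even $A$ and an odd $B$, of degree at most $11$, such that $A(\pm1)=-3$, $A(\pm2)=1$, and
$$A'(j)=B'(j)=B''(j)=0,\quad A''(j)=-2,\quad B(j)=\operatorname{sign}j\qquad(j=\pm1,\pm2).$$
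Add $(\zeta^2-1)^4(\zeta^2-4)^4$ to $A$. These conditions are preserved, the polynomial $f$ in (5.1) is now bounded below, and $-1,1,2$ are ridges. With a third variable $w$, define
$$W=\varepsilon^{-1}(\zeta^2-1)s(u)^{q-4},\qquad f_{1,2}=f\pm wW+w^2W^2.$$
These are polynomials, and $f_{1,2}\ge f-\frac14$.

On the plane $w=0$, both objectives equal $f$, and their gradients are $(\nabla f,\pm W)$. Hence
$$v_k=(-t_k\nabla f,0),\qquad t_k=\frac{\beta_k}{\sqrt{\|\nabla f\|^2+W^2}}.$$
This plane is invariant, and we identify it with $\mathbb R^2$. No point of the three strips is Pareto stationary.

On $S_{\pm1}$ we have $|W|\le3h's^{q-4-\nu}\le3h'$, so (5.4) still holds. On $S_2$,
$$\ell_k\le\varepsilon\beta_0,\qquad u_{k+1}-u_k\asymp\ell_k\asymp\beta_ks(u_k)^{1-q},\tag{5.6}$$
where the constants implicit in $\asymp$ may depend on $\varepsilon$.

*Step 2: steps within $S_2$ satisfy the Armijo inequality.* Let $x_k,x_{k+1}\in S_2$ be consecutive points of an admissible sequence, with $u_k\ge0$. Put $d_k=y_k-2\omega(u_k)$. By (5.2),
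$$d_{k+1}-d_k=\ell_k(\lambda\tau+O(\varepsilon)).$$
Join $x_k$ vertically to $(u_k,2\omega(u_k)+d_{k+1})$, and then follow the graph of $2\omega+d_{k+1}$ to $x_{k+1}$. Both pieces lie in $S_2$, because the width of the strip decreases for $u\ge0$.

By concavity in $y$, the change of $f$ on the first piece is at most
$$\partial_yf(x_k)(d_{k+1}-d_k)=-\ell_kh'(u_k)\big(\lambda^2\tau^2+O(\varepsilon)\big).$$
On the second piece, the derivative of $f$ with respect to $u$ is $-h'(u)(1+O(\varepsilon))$. Since $u_{k+1}-u_k=\kappa\ell_k=O(\varepsilon)$ and $|(\log h')'|\le3$, the change there is $-\ell_kh'(u_k)(1+O(\varepsilon))$. On the other hand,
$$t_k\|\nabla f(x_k)\|^2=\ell_kh'(u_k)\big(1+\lambda^2\tau^2+O(\varepsilon)\big).$$
We can therefore fix $\varepsilon$ so small that every such step satisfies
$$f(x_{k+1})\le f(x_k)-\sigma t_k\|\nabla f(x_k)\|^2.\tag{5.7}$$

*Step 3: the sequence of ridges.* We alternate waiting periods on $S_2$ with excursions along $S_{-1}$ and $S_1$, starting with $j_0=2$. All estimates below are uniform over admissible sequences.

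Suppose that a waiting period starts at $k_*$, with $0\le u_{k_*}\le T_{k_*}$. During this period, (5.6) gives $(1+u_{k+1})^q-(1+u_k)^q\asymp\beta_k$. There are thus constants $a_1,a_2>0$ such that, if the period continues to a sufficiently large $k$,
$$a_1T_k^{1/q}\le u_k\le a_2T_k^{1/q}.$$

Take a large $K$ with $Q_K\ge b^r$, where $b=1/\beta_K$, and put
$$k_1=K-\lfloor b^r/2\rfloor,\qquad R=a_2T_{k_1}^{1/q}.$$
From $Q_{k+1}\le Q_k+1$ and the monotonicity of the steps, we obtain $k_1+1\ge b^r/2$ and
$$Q_k\ge b^r/2\quad(k_1\le k\le K),\qquad\beta_k\ge1/b\quad(k\le K).\tag{5.8}$$
Therefore $b^{r-1}/2\le T_{k_1}\le b\sum_k\beta_k^2$. By (5.5), as $K\to\infty$ through the allowed indices,
$$R\to\infty,\qquad R^3=o(b^{r-1}),\qquad R^{\nu-q}/b\to\infty.\tag{5.9}$$

Let $k_2$, and then $k_3$, be the first indices such that
$$\sum_{k_1<k<k_2}\beta_k\ge\frac{3R}{a_0},\qquad\sum_{k_2<k<k_3}\beta_k\ge\frac{6R}{a_0^2}.$$
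By (5.8) and (5.9), we have $k_3-k_1=O(Rb)$ and $k_3<K$ for large $K$.

Continue waiting up to $k_1$. Put $j_k=-1$ for $k_1<k\le k_2$ and $j_k=1$ for $k_2<k\le k_3$. Start the next waiting period at $k_3+1$. For large $K$ we have $0\le u_{k_1+1}\le2R$, so (5.4) gives
$$u_{k_2}\le-R,\qquad u_{k_2+1}\ge-4R/a_0,\qquad u_{k_3+1}\ge u_{k_3}\ge2R.$$

At each switching index $k=k_1,k_2,k_3$, the number $|u_k|$ is at least a constant multiple of $R$. By (5.4), (5.6) and (5.8), the ratio $\ell_k/\omega(u_k)$ is then at least a constant multiple of $R^{\nu-q}/b$. Hence (5.3) holds for large $K$.

*Step 4: the excursion passes the line search.* Let $c_k$ be the common component of the reference vector computed along an admissible sequence. Note that $1-h(u)\le1/(2u^2)$ for $u>0$, and that the two sides are asymptotically equal as $u\to\infty$. If all steps before $k_1$ have been accepted, then (3.3) and Lemma 5.1(ii) give
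$$c_{k_1}\ge f(x_{k_1})\ge\big(\tfrac12-o(1)\big)R^{-2}.$$
The function $f$ is bounded on the strips. By (5.8), the reference value therefore changes during the excursion by at most $O(Rb^{1-r})$, which is $o(R^{-2})$ by (5.9). Thus, for large $K$,
$$c_k\ge\tfrac13R^{-2}\qquad(k_1\le k\le k_3).$$

We must check that $f(x_{k+1})+\sigma t_k\|\nabla f(x_k)\|^2\le c_k$. The second term on the left is $O(\beta_ks(u_k)^{-3})$.

- For $k_1\le k<k_3$, this term is $o(1)$, while $f(x_{k+1})\le-2$.
- For $k=k_3$, it is $O(R^{-3})$, while $f(x_{k+1})\le1-h(2R)\le\frac18R^{-2}$.

So all steps of the excursion are accepted if $K$ is large.

Choose each successive $K$ large enough for Steps 3 and 4. Proposition 5.1 gives an infinite admissible sequence. By (5.7), (3.3) and induction, every full step passes (3.2), so this sequence is a run of Algorithm 3.1. It crosses $u=0$ infinitely often and hence has accumulation points. They all lie in the strips, so none is Pareto stationary. □

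Combining Sections 4 and 5 answers the question of the introduction.

**Corollary 5.1.** *Fix steps satisfying (3.1) and, for Algorithm 3.1, fix $\sigma$ and the weights. Call an algorithm* safe *if all its accumulation points are Pareto stationary, for all $n$ and $m$, every polynomial $F$, every closed convex $C$ and every $x_0\in C$.*

(i) *Algorithm 3.2 is safe if and only if* (S) *holds.*

(ii) *If $\{\beta_k\}$ is nonincreasing, Algorithm 3.1 is safe if and only if* (M) *holds.*

*Both statements remain true with "$C^1$ semialgebraic" in place of "polynomial".*

For example, let $\beta_k=(k+1)^{-p}$ with $1/2<p\le1$. Algorithm 3.2 is safe exactly when $p=1$. If $Q_k\asymp(k+1)^a$, then Algorithm 3.1 is safe exactly when $a\le p$. We also obtain the order of the degree needed for failure.

**Corollary 5.2.** *Let $\beta_k=(k+1)^{-p}$ with $1/2<p<1$. Let $d(p)$ be the least degree of a polynomial problem on which Algorithm 3.2 can have a nonstationary accumulation point. Then*
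$$\frac1{1-p}\le d(p)\le\frac4{1-p}+8.$$

*Proof.* Here $T_k\asymp(k+1)^{1-p}$, so $\sum_k\beta_k^2T_k^{d-2}<\infty$ whenever $d<1/(1-p)$. Theorem 4.1 gives the lower bound. For the upper bound, apply Theorem 5.1 with the least odd $\nu>p/(1-p)$. □

The failure does not depend on normalizing the gradient.

**Corollary 5.3.** *If* (S) *fails, there are a polynomial $f$ on $\mathbb R^2$, bounded below, and a sequence $x_{k+1}=x_k-\beta_k\nabla f(x_k)$ that has accumulation points, none of them stationary.*

*Proof.* Use $A$ and $B$ from the proof of Theorem 5.2. Take $t_k=\beta_k$, and choose an odd $\nu>3$ with $\limsup_k\beta_kT_k^{(\nu-3)/4}=\infty$. On $S_{\pm1}$, we have $\ell_k=\beta_ks(u_k)^{-3}$. Since the steps are bounded and $\log s$ is Lipschitz, (5.2) gives
$$e_{j_k}\int_{u_k}^{u_{k+1}}s(u)^3\,du\asymp\beta_k.$$
Late in a block with constant $j_k$, the number $e_{j_k}u_k$ is therefore at least a constant multiple of $T_k^{1/4}$. Hence (5.3) holds at arbitrarily late indices, and the proof of Theorem 5.1 applies. □

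**Remark 5.2.** The proof of [7, Theorem 4.1] obtains a lower limit along the whole sequence. In formula (4.4) there, it assumes that this limit is realized along a subsequence converging to the given accumulation point, which need not be the case. The conclusions of [7] for quasiconvex problems are unaffected. There the sequence converges, and its limit is stationary by Proposition 3.1(ii).

The polynomial runs above are necessarily unbounded, since along a bounded run the errors in (4.1) are $O(\beta_k^2)$.

Boundedness also suffices for a single $C^1$ semialgebraic objective on $C=\mathbb R^n$. Such a function has finitely many critical values. By Proposition 3.1(ii), a nonstationary accumulation point would force infinitely many upward crossings of a regular value. These crossings would accumulate at a nonstationary point, contrary to Proposition 3.1(i).

For two objectives, boundedness is not enough. Our last example uses slow motion along a circle driven by transverse oscillation, a pattern that appears for nonsmooth scalar functions in [15].

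**Theorem 5.3.** *Assume that $\beta_{k+1}/\beta_k\to1$ and that $\sum_k\beta_k^r=\infty$ for some $r>1$. There are a $C^1$ semialgebraic map $F:\mathbb R^3\to\mathbb R^2$ and a nonempty open set of initial points from which Algorithm 3.2, with $C=\mathbb R^3$, generates a bounded sequence with a nonstationary accumulation point.*

*Proof.* Choose a rational $\alpha\in(0,1)$ with $(1+\alpha)/(1-\alpha)\le r$. In cylindrical coordinates $(\rho,\phi,y)$, put
$$H_\pm=\pm\sin\phi+\tfrac14\sin2\phi,\quad P_\pm=H_\pm',\quad Y=\frac{|y|^{1+\alpha}}{1+\alpha},\quad f_\pm=H_\pm+(2+P_\pm)Y.$$
Multiply $f_\pm$ by a piecewise polynomial $C^1$ function of $\rho$ that vanishes near $0$ and equals $1$ for $\rho\ge\frac12$. The resulting map $F$ is $C^1$ and semialgebraic. We have $|P_\pm|\le\frac32$ and
$$\min\{P_+,P_-\}=\cos^2\phi-|\cos\phi|-\tfrac12\le-\tfrac12.$$

*Step 1: the direction.* We work in $D=\{1\le\rho\le3,\ |y|\le y_*\}$, with $y_*$ small. There $\eta=\max\|\nabla f_\pm\|\asymp1$. The step is $-\beta_kg/\eta$, where $g$ is the point of least norm in the segment $[\nabla f_+,\nabla f_-]$; see [1]. The vector $g$ depends continuously on $x$ and has no radial component. Its other components are
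$$g_\phi=\frac{\bar P+O(Y)}\rho,\qquad g_y=(2+\bar P)Y',$$
where $\bar P$ is a convex combination of $P_+$ and $P_-$. We claim that, for small $y_*$,
$$g_\phi\le-\tfrac13(Y')^2.\tag{5.10}$$
This is clear if $\bar P\le-\frac14$. Otherwise choose $i\in\{+,-\}$ with $P_i\le-\frac12$. The inequality $\langle\nabla f_i-g,g\rangle\ge0$ reads
$$\big(\bar P-P_i+O(Y)\big)\frac{g_\phi}\rho\le-(\bar P-P_i)(2+\bar P)(Y')^2.$$
Since $\bar P-P_i\ge\frac14$, this gives (5.10).

*Step 2: the oscillation.* We have $y_{k+1}=y_k-\xi_kY'(y_k)$, where $\xi_k=\beta_k(2+\bar P)/\eta\asymp\beta_k$. The numbers $\chi_k=|y_k|(\xi_k/2)^{-1/(1-\alpha)}$ satisfy
$$\chi_{k+1}=(\xi_k/\xi_{k+1})^{1/(1-\alpha)}\,|2\chi_k^\alpha-\chi_k|.$$
The map $\chi\mapsto2\chi^\alpha-\chi$ fixes $1$, with derivative $2\alpha-1\in(-1,1)$. So a small compact interval $I\subset(0,\infty)$ centered at $1$ is preserved whenever $\xi_k/\xi_{k+1}$ is close enough to $1$.

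Now $\xi_k/\beta_k$ differs by $O(Y)$ from the value at $x_k$ of the continuous function $(2+\rho g_\phi)/\eta$. We can thus fix $y_*$ and $k_0$ so that the ratio is close enough to $1$ whenever $k\ge k_0$, $\beta_k$ is small, and $x_k,x_{k+1}\in D$.

Replacing $F(x)$ by $F(x/R)$ amounts to dividing all steps by $R$, and leaves their ratios unchanged. We may therefore assume that $\sup_k\beta_k$, $T_{k_0}$ and $\sum_k\beta_k^2$ are as small as we wish.

Suppose that $x_{k_0}\in D$ has $\rho_{k_0}$ close to $2$ and $\chi_{k_0}\in I$. Since $0\le\rho_{k+1}^2-\rho_k^2\le\beta_k^2$ and $|y_{k+1}|\le|y_k|+\beta_k$, induction gives $x_k\in D$ and $\chi_k\in I$ for all $k\ge k_0$. Hence $\rho_k$ converges to some $\rho_\infty$, and $|y_k|\asymp\beta_k^{1/(1-\alpha)}$.

By (5.10), each step increases the angle by at least a constant multiple of $\beta_k^{(1+\alpha)/(1-\alpha)}$. The angle therefore tends to infinity, with increments tending to zero. So $(\rho_\infty,\pi/2,0)$ is an accumulation point. It is nonstationary, because $P_+=P_-=-\frac12$ there.

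*Step 3: the initial points.* The intermediate value theorem gives a point with $\rho=2$, small $y>0$ and $\chi_{k_0}=1$. If the ball of radius $\beta_k$ about a point $z$ lies in $D$, Brouwer's theorem applied to $x\mapsto z+\beta_kg(x)/\eta(x)$ gives a preimage of $z$ under the $k$th step. Applying this $k_0$ times, we reach the chosen point from some $x_0$. The run cannot stop on the way, since a point with $g=0$ is fixed by every step, whereas $g\ne0$ at the chosen point. By continuity, Step 2 applies to all initial points near $x_0$. □

## 6. CONCLUSION

Square summability of the steps does not guarantee stationary accumulation points, even for polynomial objectives. Without line search, the exact condition is (S). With the Zhang–Hager search, prescribed weights and nonincreasing steps, it is (M). Both conditions are unchanged on passing to $C^1$ semialgebraic objectives.

Three questions remain open. We have not determined whether the bad initial points of a polynomial problem can have positive measure. Corollary 5.2 locates the critical degree only up to a constant factor. Finally, we have not characterized the safe parameters of Algorithm 3.1 for steps that are not monotone.
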